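# The Whole Weisfeiler-Lehman Test in Square-Root Depth: A Virtual Node Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The RL-CONGEST model measures the depth $d$ and width $w$ that a message-passing network needs for a graph problem. It has been used to study one iteration of the Weisfeiler-Lehman (WL) test, for which a virtual node reduces the cost. The whole test can take $n-1$ iterations, and we ask whether a network must pay for each of them. We show that it need not. With a virtual node and bounded error, the optimal depth for computing the stable WL coloring of $n$-node graphs of maximum degree $\Delta$ is
$$\tilde\Theta\left(1+\min\left\{\Delta/w,\ \sqrt{n/w}\right\}\right).$$
The algorithm recovers every iteration of the test from $O(\sqrt n\log n)$ scalar sum aggregations, using polynomial-time local computation. The lower bound allows unlimited local computation. It rests on a gadget that lets the WL test read an arbitrary $N$-entry table stored on only $\tilde O(\sqrt N)$ nodes. The same gadget shows that depth $\tilde\Omega((n^2/w)^{1/3})$ is necessary without a virtual node, even at diameter five, and that semi-streaming algorithms need $\tilde\Omega(\sqrt n)$ passes.

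## 1 Introduction

The WL test is the usual benchmark for message-passing Graph Neural Networks (GNNs). Xu et al. (2019) and Morris et al. (2019) matched one layer with one iteration, and Aamand et al. (2022) achieved this with short randomized messages. Loukas (2020) studied depth and width through distributed computing. Building on this view, Cui et al. (2024) introduced the Resource-Limited CONGEST (RL-CONGEST) model. They proved that one error-free iteration needs $dw=\tilde\Omega(m)$ on some graphs with $m$ edges when $w=o(n/\log n)$, and that a virtual node reduces the cost to $dw=O(\Delta)$. Cui et al. (2026) extended the analysis of one iteration to bounded error.

What bounds the power of anonymous GNNs, however, is the coloring at which the test stops. Reaching it can take $n-1$ iterations (Kiefer & McKay, 2020). We therefore ask: **can a virtual node help a network skip iterations, and if so, how many?**

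Existing methods offer two options. Hashing spends a round on every iteration, which gives depth $O(n)$. Sending the graph to the virtual node gives depth $O(1+\Delta/w)$. For dense graphs and constant width, both bounds are linear. Algorithms that access the graph through matrix-vector products also spend at least one product per iteration (Kersting et al., 2014; Scholkemper & Schaub, 2022; Biondi et al., 2026).

The known hardness results do not settle the question. The problem is P-complete (Grohe, 1999), and there are lower bounds for partition-refinement algorithms (Berkholz et al., 2017), but neither fact limits communication. We know of no earlier sublinear upper bound at constant width, and of no polynomial bounded-error lower bound at constant diameter.

We answer the question up to logarithmic factors:

- **Most Iterations Need No Message Passing.** With a virtual node, depth $O(\sqrt{n/w}\log n)$ suffices for all $w\le n$. The virtual node decodes most iterations from one random sketch collected at the start.

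- **Square-Root Depth Is Necessary.** Every bounded-error algorithm with a virtual node satisfies $d^2w=\tilde\Omega(n)$ or $dw=\tilde\Omega(\Delta)$. This holds even for deciding whether two given nodes receive the same stable color.

- **Virtual Nodes Give a Polynomial Advantage.** Without one, the depth is $\tilde\Omega((n^2/w)^{1/3})$, already on graphs of diameter five.

- **The Bounds Transfer to Other Models.** The stable coloring takes $\tilde\Theta(\sqrt n)$ matrix-vector queries with $O(\log n)$-bit entries, and $\tilde\Omega(\sqrt n)$ semi-streaming passes.

Section 2 defines the problem and the model. Section 3 presents the algorithm, Section 4 the lower bounds, and Section 5 the questions that remain. All theorems are proved in the appendices.

## 2 Preliminaries

### 2.1 Notations

We write $[n]=\{0,\dots,n-1\}$. The graph $G=(V,E)$ is simple and undirected, with $n$ nodes, adjacency matrix $\boldsymbol A$, and maximum degree at most $\Delta$. We assume that $n$ is sufficiently large. Vectors in $\mathbb R^V$ are also viewed as functions on $V$ and multiplied pointwise. The indicator of $S\subseteq V$ is $\mathbf 1_S$, and $\|\cdot\|$ is the Euclidean norm. A vector is *$\sigma$-sparse* if it has at most $\sigma$ nonzero entries. Logarithms have base 2, and tildes hide powers of $\log n$.

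### 2.2 The Weisfeiler-Lehman Test and Its Subspaces

Let $\mathcal P_0$ be the partition of $V$ by input colors, which lie in $[n]$. A graph is *uncolored* if $\mathcal P_0=\{V\}$. Two nodes share a class of $\mathcal P_{t+1}$ if they share a class of $\mathcal P_t$ and have equally many neighbors in every class of $\mathcal P_t$. A partition unchanged by this step is *equitable*. The sequence ends at the *stable partition* $\mathcal P_\infty$, the coarsest equitable refinement of $\mathcal P_0$.

Let $U_t$ be the space of vectors that are constant on the classes of $\mathcal P_t$. Then $U_{t+1}$ is the algebra generated by $U_t+\boldsymbol AU_t$. Hence $\boldsymbol AU_t\subseteq U_{t+1}$, and
$$U_\infty\text{ is the smallest subspace containing }U_0\text{ that is closed under products and under }\boldsymbol A.\tag{1}$$

**Definition 1 (Stable WL Problem).** Each node must output a color in $[n]$ so that the color classes form $\mathcal P_\infty$. In the *decision version*, two nodes $u,v$ are designated, and $u$ must report whether they share a class of $\mathcal P_\infty$.

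In all networks used for our lower bounds, a solution to the first problem solves the second in $O(1)$ further rounds.

### 2.3 The RL-CONGEST Model

We use the model of Cui et al. (2024). Nodes have unique IDs, know $n$, and communicate in $d\ge1$ synchronous rounds. In a round, each edge carries $w\lceil\log n\rceil$ bits in each direction, and a node may send different messages to different neighbors. Local computation is restricted to a prescribed complexity class.

A *virtual node* is an additional processor adjacent to all of $V$. Adding it is our only preprocessing, and it takes $O(n)$ time. The coloring to be computed and the bound $\Delta$ always refer to $G$.

## 3 Most Iterations Need No Message Passing

### 3.1 Few Iterations Produce Dense Information

For $t\ge1$ and each class $C\in\mathcal P_{t-1}$, let its *heir* $C^*$ be a largest class of $\mathcal P_t$ inside $C$, with ties broken by smallest ID. The nodes of $C\setminus C^*$ *move* in iteration $t$. Let $\mu_t$ be the number of nodes that move. Let $\boldsymbol\Pi_t$ be the orthogonal projection onto $U_t^\perp$, which subtracts the mean on every class of $\mathcal P_t$.

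**Theorem 1.** *We have $\sum_t\mu_t\le n\log n$. Moreover, for every $t\ge2$ and every $\boldsymbol z\in U_t\cap U_{t-1}^\perp$, there is a $(\mu_{t-1}+\mu_t+\mu_{t+1})$-sparse vector $\boldsymbol e$ with*
$$\boldsymbol{Az}=\boldsymbol\Pi_{t-2}\,\boldsymbol e .$$

The first statement is Hopcroft's (1971) smaller-half argument. The second adapts the orthogonality behind the three-term recurrence of Lanczos (1950). A new color class may have arbitrary numbers of edges to classes created long ago. Once the new information is orthogonalized against $U_{t-1}$, the symmetry of $\boldsymbol A$ cancels all these old terms.

### 3.2 Virtual Nodes Finish the WL Test in Square-Root Depth

The vectors $\boldsymbol{Az}$ in Theorem 1 determine $\mathcal P_{t+1}$ from $\mathcal P_t$. Suppose that the virtual node has collected $\boldsymbol{AX}$ for a random matrix $\boldsymbol X$ with $O(\sigma\log n)$ columns. It can then evaluate
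$$\boldsymbol X^\top(\boldsymbol{Az})=(\boldsymbol{AX})^\top\boldsymbol z$$
without communication. If $\mu_{t-1}+\mu_t+\mu_{t+1}\le\sigma$, sparse recovery returns $\boldsymbol{Az}$. Only $O(n\log n/\sigma)$ iterations violate this condition, and those are performed in the network. Choosing $\sigma\approx\sqrt{nw}$ balances the two costs.

**Theorem 2.** *For $1\le w\le n$, a randomized RL-CONGEST algorithm with a virtual node solves the stable WL problem with probability at least $1-1/n$ in depth*
$$d=O\left(\sqrt{n/w}\,\log n\right).$$
*Local computation takes polynomial time, and the edges of $G$ are used only for sum aggregation of $O(\log n)$-bit integers. The virtual node obtains every partition $\mathcal P_0,\mathcal P_1,\dots,\mathcal P_\infty$.*

Like the virtual-node algorithm of Cui et al. (2024), this algorithm uses IDs and node-specific messages. We make no such claim for anonymous GNNs with a pooled readout.

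## 4 Square-Root Depth Is Necessary

### 4.1 The WL Test Can Read Tables of Quadratic Size

With a virtual node, every balanced cut carries $\Omega(nw\log n)$ bits per round. A hard instance must therefore hold far more than $n$ bits and consult them sequentially. Grohe (1999) simulated circuits by the WL test using parity gadgets in the style of Cai et al. (1992). Those graphs are sparse, so they hold too little information for our purpose.

Dense gadgets face a different obstacle. Refinement travels both ways along an edge, so reading one row of a table tends to split all the other rows. We prevent this by storing only matrices with orthogonal rows, for which the backward influence cancels exactly. We then express an arbitrary table by a short formula over such matrices.

**Theorem 3.** *Consider a Boolean circuit with $g$ gates that are constants or have two inputs, and $h$ table gates, each computing an arbitrary function of $\ell\ge11$ bits. There is a colored graph with*
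$$O\left(g+h\,\ell^{3/2}\,2^{\ell/2}\right)$$
*nodes in which two designated nodes receive different stable colors if and only if the circuit evaluates to 1. The truth table of a table gate affects only edges inside the gadget of that gate.*

The exponent $\ell/2$ is optimal for such a gadget, since its edges must encode $2^\ell$ bits.

### 4.2 The Depth-Width Trade-off Is Tight

We chain $\Theta(d)$ stages, each on $s\approx n/d$ nodes and each storing $\tilde\Theta(s^2)$ bits. A stage computes the address to be read in the next one. Skipping most of the stages forces $\tilde\Omega(ds^2)$ bits across a cut, whose total capacity is $\tilde O(dnw)$. This gives $d^2w=\tilde\Omega(n)$.

**Theorem 4.** *Suppose that an RL-CONGEST algorithm with a virtual node solves the decision version, with error at most $1/3$, on all connected uncolored $n$-node graphs of maximum degree at most $\Delta$. Then, even with shared randomness and unlimited local computation,*
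$$d=\Omega\left(\min\left\{\frac{\Delta}{w\log^7n},\ \frac{\sqrt{n/w}}{\log^{7/2}n}\right\}\right).$$

Sending all adjacency lists to the virtual node takes $O(1+\Delta/w)$ rounds. Together with Theorem 2, this shows that the optimal depth is $\tilde\Theta(1+\min\{\Delta/w,\sqrt{n/w}\})$ for all $\Delta$ and $w$. Thus collecting the graph is nearly optimal up to degree about $\sqrt{nw}$, and larger degrees add no further cost.

Randomness is essential for Theorem 2. Take the graph in the proof of Theorem 5 of Cui et al. (2024), which encodes two strings of length $\Theta(n^2)$ on the two sides of a bridge. If the strings agree, a reflection exchanges the endpoints of the bridge. Otherwise, two iterations separate these endpoints. A virtual node adds only $O(n)$ edges to the cut, so the deterministic communication bound for Equality gives $dw=\Omega(n/\log n)$.

### 4.3 Virtual Nodes Give a Polynomial Advantage

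**Theorem 5.** *Without preprocessing, an RL-CONGEST algorithm that solves the decision version with error at most $1/3$ on all uncolored $n$-node graphs of diameter at most five has depth*
$$d=\Omega\left(\frac{(n^2/w)^{1/3}}{\log^3n}\right),$$
*even with shared randomness and unlimited local computation.*

At constant width, the depth is therefore $\tilde\Omega(n^{2/3})$ without a virtual node and $\tilde O(\sqrt n)$ with one. The diameter is already constant, so this gain comes from the bandwidth of the virtual node.

### 4.4 The Bounds Transfer to Other Models

**Theorem 6.** *Consider randomized algorithms with error at most $1/3$.*

1. *The number of adaptive queries $\boldsymbol x\mapsto\boldsymbol{Ax}$, with $O(\log n)$-bit integer entries, needed to compute $\mathcal P_\infty$ is $O(\sqrt n\log n)$ and $\Omega(\sqrt n/\log^{7/2}n)$.*
2. *A $p$-pass algorithm for the decision version on insertion-only edge streams, using $S\ge\log n$ bits of space, satisfies $S=\Omega(n^2/(p^2\log^6n))$. In particular, space $\tilde O(n)$ requires $\tilde\Omega(\sqrt n)$ passes.*

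For comparison, Assadi et al. (2024) proved a space bound of $\tilde\Omega(n^2/p^3)$ for degeneracy, using a layered form of the hidden pointer chasing problem of Assadi et al. (2019). Our reduction shares with theirs the idea of hiding each pointer between two players.

## 5 Some Open Problems

Three questions remain. (1) What is the optimal depth without a virtual node? At constant width and diameter, it lies between $\tilde\Omega(n^{2/3})$ and $O(n)$. (2) Is sublinear depth possible for refinement by out-neighbors in directed graphs? Theorem 1 uses the symmetry of $\boldsymbol A$. (3) Do $\tilde O(\sqrt n)$ passes suffice in space $\tilde O(n)$? At that number of passes, our sketch occupies $\tilde\Theta(n^{3/2})$ bits.

## 6 Conclusions

We determined, up to logarithmic factors, the depth and width that a network with a virtual node needs for the whole WL test. The test may run for linearly many iterations, yet $\tilde O(\sqrt n)$ aggregations determine all of them. Chains of dense lookup gadgets show that no choice of local computation can do substantially better.

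# Appendices

## A A Brief Introduction to Lifting

A *parallel decision tree* reads its input in rounds. In each round it queries a set of bits, chosen from the earlier answers. Its depth is the number of rounds, and its query complexity is the worst-case total number of bits read. A randomized tree is a distribution over such trees. In a two-party protocol, a round is one message.

Let $\mathrm{IP}_b$ be the inner product modulo 2 of two $b$-bit strings, and let $\mathrm{IP}_b^\nu$ apply it to $\nu$ pairs of strings. Since $\mathrm{IP}_b$ has discrepancy at most $2^{-b/2}$, the following is a special case of a published theorem.

**Lemma 1 (Chattopadhyay et al., 2021, Theorem 5.1).** *There is a constant $c_0$ such that the following holds for $\nu\ge2$ and $b\ge c_0\log\nu$. Take a public-coin protocol on inputs $x,y\in(\{0,1\}^b)^\nu$ with $\rho$ rounds and $C\le2b\nu$ bits. There is a randomized parallel decision tree of depth $\rho$ and query complexity $O(C/b+1)$ whose output, on every $z\in\{0,1\}^\nu$, is within statistical distance $2^{-\Omega(b)}$ of the transcript of the protocol on a uniformly random pair with $\mathrm{IP}_b^\nu(x,y)=z$.*

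## B Proof of Theorem 1

*Proof.* When a node moves, its new class is no larger than the heir of its old class. Its class size therefore drops by a factor of at least two. Each node moves at most $\log n$ times, which proves the first statement.

Now let $\boldsymbol z\in U_t\cap U_{t-1}^\perp$ and $\boldsymbol y=\boldsymbol{Az}\in U_{t+1}$. For every $\boldsymbol x\in U_{t-2}$ we have $\boldsymbol{Ax}\in U_{t-1}$, so
$$\langle\boldsymbol y,\boldsymbol x\rangle=\langle\boldsymbol z,\boldsymbol{Ax}\rangle=0.$$
Thus $\boldsymbol y=\boldsymbol\Pi_{t-2}\boldsymbol y$.

Fix $C\in\mathcal P_{t-2}$. The nodes of $C$ that move in none of the iterations $t-1,t,t+1$ form one class of $\mathcal P_{t+1}$, obtained by taking heirs three times. The vector $\boldsymbol y$ has a constant value on this class. Let $\boldsymbol u\in U_{t-2}$ take that value on all of $C$, for each $C$. Then $\boldsymbol e=\boldsymbol y-\boldsymbol u$ is supported on nodes that move in one of the three iterations, and $\boldsymbol\Pi_{t-2}\boldsymbol e=\boldsymbol y$. □

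## C Proof of Theorem 2

### C.1 Sparse Recovery Modulo a Partition

For a partition $\mathcal P$, let $U$ be its space of class-constant vectors and $\boldsymbol\Pi$ the projection onto $U^\perp$. For an integer $1\le\sigma\le n$, put
$$\mathcal M(\mathcal P,\sigma)=\{\boldsymbol{\Pi e}:\boldsymbol e\text{ is }\sigma\text{-sparse}\}.$$
Our decoder is the iterative projection method of Blumensath (2011). We include its analysis and show that the required projection is efficient.

**Lemma 2.** *There are $M=O(\sigma\log n)$ and a deterministic polynomial-time decoder with the following property. Fix $\mathcal P$ and draw $\boldsymbol X\in\{\pm1\}^{n\times M}$ uniformly. With probability at least $1-n^{-3}$, the decoder recovers every integer vector $\boldsymbol y\in\mathcal M(\mathcal P,\sigma)$ with $\|\boldsymbol y\|\le n^3$ from $\mathcal P$, $\sigma$, $\boldsymbol X$ and $\boldsymbol X^\top\boldsymbol y$.*

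*Proof.* Write $\mathcal M=\mathcal M(\mathcal P,\sigma)$ and $\boldsymbol Q=\boldsymbol{XX}^\top/M$.

**Concentration.** Achlioptas (2003) shows that, for an absolute constant $c>0$ and every fixed unit vector $\boldsymbol v$,
$$\Pr\left[\,|\langle(\boldsymbol I-\boldsymbol Q)\boldsymbol v,\boldsymbol v\rangle|>1/8\,\right]\le2e^{-cM}.$$
There are at most $n^{3\sigma}$ sets $S\subseteq V$ of size $\min\{3\sigma,n\}$. For each, the unit sphere of $\boldsymbol\Pi\mathbb R^S$ has a $1/4$-net of size at most $9^{3\sigma}$. The norm of a symmetric bilinear form is at most twice the largest absolute value of its quadratic form on such a net. Hence, except with probability $2(9n)^{3\sigma}e^{-cM}$,
$$|\langle(\boldsymbol I-\boldsymbol Q)\boldsymbol v,\boldsymbol v'\rangle|\le\tfrac14\|\boldsymbol v\|\|\boldsymbol v'\|\quad\text{for all such }S\text{ and all }\boldsymbol v,\boldsymbol v'\in\boldsymbol\Pi\mathbb R^S.\tag{2}$$
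A suitable $M=O(\sigma\log n)$ makes this probability at most $n^{-3}$.

**Iteration.** Set $\boldsymbol y_0=\boldsymbol 0$. Compute $\boldsymbol a_j=\boldsymbol y_j+\boldsymbol Q(\boldsymbol y-\boldsymbol y_j)$, which uses $\boldsymbol y$ only through $\boldsymbol X^\top\boldsymbol y$. Let $\boldsymbol y_{j+1}$ be a point of $\mathcal M$ nearest to $\boldsymbol a_j$.

Put $\boldsymbol h_j=\boldsymbol y_j-\boldsymbol y$, so that $\boldsymbol a_j-\boldsymbol y=(\boldsymbol I-\boldsymbol Q)\boldsymbol h_j$. The vectors $\boldsymbol y,\boldsymbol y_j,\boldsymbol y_{j+1}$ lie in a common space $\boldsymbol\Pi\mathbb R^S$. Expanding $\|\boldsymbol y_{j+1}-\boldsymbol a_j\|^2\le\|\boldsymbol y-\boldsymbol a_j\|^2$ and applying (2) gives
$$\|\boldsymbol h_{j+1}\|^2\le2\langle(\boldsymbol I-\boldsymbol Q)\boldsymbol h_j,\boldsymbol h_{j+1}\rangle\le\tfrac12\|\boldsymbol h_j\|\|\boldsymbol h_{j+1}\|.$$
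After $\lceil3\log n\rceil+2$ steps the error is at most $1/4$. Rounding each coordinate returns $\boldsymbol y$.

**Projection.** For any $\boldsymbol a$ and $\boldsymbol e$,
$$\|\boldsymbol a-\boldsymbol{\Pi e}\|^2=\|(\boldsymbol I-\boldsymbol\Pi)\boldsymbol a\|^2+\min_{\boldsymbol u\in U}\|\boldsymbol a-\boldsymbol e-\boldsymbol u\|^2.$$
So we must discard at most $\sigma$ coordinates and choose one center per class, minimizing the total squared distance of the retained entries to their centers. We then set $\boldsymbol e=\boldsymbol a-\boldsymbol u$ on the discarded coordinates.

For a given center and number of discards in a class, it is optimal to retain the entries nearest to the center. These form an interval in sorted order, and the best center for an interval is its mean. We try all intervals in each class and divide the budget $\sigma$ among the classes by dynamic programming.

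All arithmetic is rational. A step multiplies a common denominator by at most $M(n!)^2$ and increases magnitudes by at most a polynomial factor. The running time is therefore polynomial, also when $\boldsymbol y\notin\mathcal M$. □

### C.2 The Algorithm

*Proof of Theorem 2.* Given $h$ vectors $\boldsymbol x$ with $O(\log n)$-bit integer entries, the virtual node obtains all the products $\boldsymbol{Ax}$ in $O(1+h/w)$ rounds. It sends $x_v$ to each node $v$, the nodes sum the values of their neighbors, and the sums are sent back.

For $t\ge1$, define
$$B_t=\left\{\,|C^*|\mathbf 1_S-|S|\mathbf 1_{C^*}\ :\ C\in\mathcal P_{t-1},\ S\in\mathcal P_t,\ S\subseteq C\setminus C^*\right\}.$$
These $|\mathcal P_t|-|\mathcal P_{t-1}|$ vectors form a basis of $U_t\cap U_{t-1}^\perp$. In particular, $\sum_t|B_t|\le n$. For $\boldsymbol z\in B_t$, the entries of $\boldsymbol{Az}$ are integers of magnitude at most $n^2$. Since $\boldsymbol AU_{t-1}\subseteq U_t$, splitting the classes of $\mathcal P_t$ by the values of all $\boldsymbol{Az}$ with $\boldsymbol z\in B_t$ gives $\mathcal P_{t+1}$.

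Set $\sigma=\lceil\sqrt{nw}\rceil$. The virtual node proceeds as follows.

1. It collects the input colors. It draws $\boldsymbol X$ as in Lemma 2 and an independent uniform vector $\boldsymbol r\in[n^3]^V$. It obtains $\boldsymbol{AX}$ and $\boldsymbol{Ar}$.
2. For $t=0,1,\dots$, it computes $\mathcal P_{t+1}$ in one of two ways, stopping when $\mathcal P_{t+1}=\mathcal P_t$.
   - **Silent step.** If $t\ge2$, it runs the decoder with partition $\mathcal P_{t-2}$ on $(\boldsymbol{AX})^\top\boldsymbol z$, for every $\boldsymbol z\in B_t$. It tests each result $\hat{\boldsymbol y}$ by checking $\langle\boldsymbol r,\hat{\boldsymbol y}\rangle=\langle\boldsymbol{Ar},\boldsymbol z\rangle$. If all tests pass, it splits $\mathcal P_t$ by these results.
   - **Explicit step.** If $t<2$ or a test fails, it draws $\boldsymbol x_t\in U_t$ with an independent uniform value from $[n^5]$ on each class. It obtains $\boldsymbol{Ax}_t$ from the network and splits $\mathcal P_t$ by its values.
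3. It sends each node the index of its final class.

**Correctness.** The true partitions and bases depend only on the input. We define three bad events in terms of them.

- The guarantee of Lemma 2 fails for one of the at most $n$ true partitions. This has probability at most $n^{-2}$.
- A result $\hat{\boldsymbol y}\ne\boldsymbol{Az}$ passes its test. There are at most $n$ results, all independent of $\boldsymbol r$. A nonzero linear form vanishes at $\boldsymbol r$ with probability at most $n^{-3}$, so this event has probability at most $n^{-2}$.
- Some $\boldsymbol{Ax}_t$ agrees on two nodes with different neighbor counts in a class of $\mathcal P_t$. This has probability at most $n\cdot n^2\cdot n^{-5}$.

If none of these events occurs, induction on $t$ shows that every computed partition is the true one. The failure probability is at most $3n^{-2}\le1/n$.

**Depth.** Suppose that no bad event occurs. By Theorem 1 and Lemma 2, a step $t\ge2$ is silent whenever $\mu_{t-1}+\mu_t+\mu_{t+1}\le\sigma$. There are thus at most $2+3n\log n/\sigma$ explicit steps. We abort if this number is exceeded. The depth is then always
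$$O\left(1+\frac{\sigma\log n}{w}+\frac{n\log n}{\sigma}\right)=O\left(\sqrt{n/w}\,\log n\right).\qquad\square$$

## D Proof of Theorem 3

### D.1 Arbitrary Tables from Orthogonal Rows

Let $N=2^\ell$, let $L$ be the least power of two with $L^2\ge8\ell N$, and let $H=N/L$. Since $\ell\ge11$,
$$2\le H\le L=O(\sqrt{\ell N})\qquad\text{and}\qquad L/8\ge H\ell.$$
Call $\boldsymbol Y\in\{0,\pm1\}^{H\times L}$ *orthogonal* if its rows are pairwise orthogonal. Zero rows are allowed. Write $|\boldsymbol Y|$ for the entrywise absolute value.

**Lemma 3.** *For every $\boldsymbol T\in\{0,1\}^{H\times L}$ there are orthogonal matrices $\boldsymbol Y_a,\boldsymbol Y'_a$ such that, entrywise,*
$$\boldsymbol T=\bigvee_{a=1}^{3\ell}\left(|\boldsymbol Y_a|\wedge|\boldsymbol Y'_a|\right).$$

*Proof.* **Approximating a table.** We use the pigeonhole argument of Siegel's lemma. Put $K=L/8$, and fix at most $H$ vectors in $\{0,\pm1\}^L$. Consider the $2^K$ zero-one vectors supported inside a given set of $K$ coordinates. Their inner products with one fixed vector take at most $K+1$ values, and
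$$(K+1)^H<2^{\ell H}\le2^K.$$
So two of them have the same inner products with all the fixed vectors. Their difference is a nonzero $\{0,\pm1\}$-vector on those coordinates, orthogonal to all the fixed vectors.

Given $J\subseteq[L]$, repeatedly find such a vector inside $J$ and delete its support from $J$, until fewer than $K$ coordinates remain. The supports are disjoint. Hence the sum is a $\{0,\pm1\}$-vector, orthogonal to the fixed vectors, whose support lies in the original $J$ and misses fewer than $K$ of its elements.

Apply this to the rows of a matrix $\boldsymbol R\in\{0,1\}^{H\times L}$ in order, each time fixing the rows already constructed. We obtain an orthogonal matrix $\Psi(\boldsymbol R)$ such that $|\Psi(\boldsymbol R)|\le\boldsymbol R$, with fewer than $L/8$ differences per row.

**Spreading the errors.** Let $\boldsymbol R$ be uniform, let $\tau$ be an independent uniform column permutation, and put $\boldsymbol Y=\tau^{-1}\Psi(\tau\boldsymbol R)$. This matrix is orthogonal, and $|\boldsymbol Y|\le\boldsymbol R$. Since $\tau\boldsymbol R$ is independent of $\tau$, each fixed entry satisfies $\Pr[\,|Y_{ij}|\ne R_{ij}\,]\le1/8$.

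**Removing the errors.** Let $\boldsymbol R'$ agree with $\boldsymbol R$ where $\boldsymbol T$ is 1 and disagree where $\boldsymbol T$ is 0. Then $\boldsymbol R'$ is also uniform, and we construct $\boldsymbol Y'$ from it in the same way. We have
$$|\boldsymbol Y|\wedge|\boldsymbol Y'|\le\boldsymbol R\wedge\boldsymbol R'=\boldsymbol R\wedge\boldsymbol T.$$
Each 1 of $\boldsymbol T$ appears on the left with probability at least $1/2-2/8=1/4$. After $3\ell$ independent repetitions, the expected number of ones that never appear is at most $2^\ell(3/4)^{3\ell}=(27/32)^\ell<1$. Some outcome therefore covers all of them. □

### D.2 Programs and Their Graphs

A *program* has a set of *wires*, some of which are *sources*, and two kinds of components.

- A *clause* $p\wedge q\to o$ has wires $p,q$ and $o\notin\{p,q\}$. If $p=q$, we write $p\to o$. A set of wires *respects* the clause if it contains $o$ whenever it contains $p$ and $q$.
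- A *lookup* has an orthogonal matrix $\boldsymbol Y$ and distinct wires called *ports*: row ports $p_i$ for $i\in[H]$, column ports $q_j$ for $j\in[L]$, and an output port $o$.

We build the graph of a program from disjoint *blocks* of nodes. A function on a block, or on part of one, is extended by zero to the whole graph.

**Links.** Let $\phi,\phi'$ be $\pm1$-valued functions with sum zero on disjoint node sets $F,F'$. The *link* $(\phi,\phi')$ joins $u\in F$ to $v\in F'$ exactly when $\phi(u)=\phi'(v)$. Its contribution to $\boldsymbol Af$ on $F'$ is
$$\tfrac12\langle f,\mathbf 1_F\rangle\mathbf 1_{F'}+\tfrac12\langle f,\phi\rangle\phi',\tag{3}$$
and symmetrically on $F$. Every edge will belong to exactly one link.

**Wires.** A wire $p$ is a block $\{\pm1\}^2$ with coordinate functions $\epsilon_p,\eta_p$.

**Clauses.** A clause $p\wedge q\to o$ has four *relay* blocks $\{\pm1\}$, with identity functions $\rho_1,\dots,\rho_4$. It also has a *box* $\{\pm1\}^4$, with coordinates $\xi_1,\dots,\xi_4$. Its links are
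$$(\epsilon_p,\rho_1),\ (\epsilon_p,\rho_2),\ (\epsilon_q,\rho_3),\ (\epsilon_q,\rho_4),\qquad(\rho_a,\xi_a)\ \ (1\le a\le4),\qquad(\xi_1\xi_2\xi_3\xi_4,\epsilon_o).$$

**Lookups.** A lookup has one box $[L]\times\{\pm1\}^3$. Let $\alpha_j,\beta_j,\gamma_j$ be the coordinates on the *fiber* $\{j\}\times\{\pm1\}^3$. Fiber $j$ has one link to every port:

- to $p_i$, the link $(\epsilon_{p_i},Y_{ij}\alpha_j)$ if $Y_{ij}\ne0$, and $(\eta_{p_i},\gamma_j)$ otherwise;
- to $q_{j'}$, the link $(\epsilon_{q_j},\beta_j)$ if $j'=j$, and $(\eta_{q_{j'}},\gamma_j)$ otherwise;
- to $o$, the link $(\epsilon_o,\alpha_j\beta_j)$.

The links through $\eta$ and $\gamma$ equalize the neighbor counts, so that the fibers initially look alike.

**Colors.** Every wire, relay and box has its own color, except that a source $p$ is divided into two colors by $\epsilon_p$. Thus $U_0$ is spanned by the block indicators and the functions $\epsilon_p$ of the sources.

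A wire $p$ is *on* if $\epsilon_p\in U_\infty$. A set $\mathcal S$ of wires is *closed* if it contains the sources, respects all clauses, and meets the ports of each lookup in one of two ways:

- it contains all the ports; or
- it contains exactly two ports $p_i,q_j$, and $Y_{ij}=0$.

**Lemma 4.** *(a) The sources are on, and the wires that are on respect all clauses. If ports $p_i,q_j$ of a lookup are on and $Y_{ij}\ne0$, then its output port is on.*

*(b) If $\mathcal S$ is closed and $p\notin\mathcal S$, then the four nodes of $p$ have the same stable color.*

*Proof.* (a) By (1), the space $U_\infty$ is closed under products, under $\boldsymbol A$, and under restriction to a block. Sources are on by definition. If the premises of a clause are on, then (3) places each $\rho_a$ in $U_\infty$, and then each $\xi_a$. Their product gives $\epsilon_o$.

For a lookup, put $f_i=\sum_jY_{ij}\alpha_j$. By (3), the restrictions of $\boldsymbol A\epsilon_{p_i}$ and $\boldsymbol A\epsilon_{q_j}$ to the box are $2f_i$ and $2\beta_j$. Hence $f_i\beta_j=Y_{ij}\alpha_j\beta_j\in U_\infty$. Its image under $\boldsymbol A$, restricted to $o$, is $4Y_{ij}\epsilon_o$.

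(b) We define an algebra of functions on each block, and let $W$ be their direct sum.

- On a wire $p$, take the constants, together with $\epsilon_p$ if $p\in\mathcal S$.
- On a relay, take the constants, together with $\rho_a$ if its wire is in $\mathcal S$.
- On a clause box, take the span of a group of monomials. The group is generated by those $\xi_a$ whose relay is linked to a wire in $\mathcal S$, together with $\xi_1\xi_2\xi_3\xi_4$ if $o\in\mathcal S$.
- On a lookup box with all ports in $\mathcal S$, take all functions that do not depend on the $\gamma$-coordinate.
- On a lookup box with only $p_i,q_j\in\mathcal S$, take the span of $\mathbf 1,f_i,f_i^2,\beta_j,\beta_j^2$. This is an algebra, because $f_i$ and $\beta_j$ take values in $\{0,\pm1\}$ and $Y_{ij}=0$ makes their supports disjoint.

The space $W$ contains $U_0$ and is closed under products. We check that $\boldsymbol AW\subseteq W$, one component at a time.

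*Clauses.* By (3), it suffices to show that the two functions of each link are both in $W$ or both orthogonal to $W$. This is immediate for links between wires and relays. On the box, a monomial outside the chosen group is orthogonal to $W$.

If $p\notin\mathcal S$, every generator contains an even number of $\xi_1,\xi_2$, so neither $\xi_1$ nor $\xi_2$ is in the group. The same argument applies to $q$. If $o\notin\mathcal S$, some premise is outside $\mathcal S$. Its two variables then occur in no generator, so $\xi_1\xi_2\xi_3\xi_4$ is not in the group. In all other cases, both functions of the link are in $W$ by definition.

*Lookups with all ports in $\mathcal S$.* Functions of $W$ on the ports are orthogonal to every $\eta$, so their images on the box do not depend on $\gamma$. Functions of $W$ on the box are orthogonal to every $\gamma_j$, so their images on a port are combinations of a constant and $\epsilon$.

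*Lookups with only $p_i,q_j\in\mathcal S$.* Each port has one link to each fiber, so a constant on a port maps to a constant on the box. The functions $\epsilon_{p_i}$ and $\epsilon_{q_j}$ map to $2f_i$ and $2\beta_j$.

In the other direction, $\mathbf 1,f_i^2,\beta_j^2$ are constant on each fiber, so they map to constants on each port. Finally, distinct monomials on a fiber are orthogonal, which gives
$$\boldsymbol A\beta_j=4\epsilon_{q_j},\qquad \boldsymbol Af_i=4\sum_{i'}\langle\boldsymbol Y_{i,:},\boldsymbol Y_{i',:}\rangle\,\epsilon_{p_{i'}}=4\|\boldsymbol Y_{i,:}\|^2\,\epsilon_{p_i}.$$
The last equality uses the orthogonality of the rows. Both images lie in $W$.

By (1), we conclude that $U_\infty\subseteq W$. Every function in $W$ is constant on each wire outside $\mathcal S$. □

### D.3 From Circuits to Programs

*Proof of Theorem 3.* Represent each gate $x$ by two wires $x^0,x^1$. For a constant with value $a$, make $x^a$ a source. For a two-input gate $z=\varphi(x,y)$, add the four clauses $x^a\wedge y^{a'}\to z^{\varphi(a,a')}$.

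For a table gate $z$, view its truth table as $\boldsymbol T\in\{0,1\}^{H\times L}$. The first $\log H$ input bits select a row, and the others select a column. A prefix tree of clauses produces a wire $P_i$ for each row, representing the conjunction of the literals that spell $i$. Another produces a wire $Q_j$ for each column. This takes $O(L)$ wires and clauses.

Apply Lemma 3 to $\boldsymbol T$. For each of the $6\ell$ matrices, create a lookup with fresh ports, and add the clauses $P_i\to p_i$ and $Q_j\to q_j$ for all $i,j$. If $o_a,o'_a$ are the output ports for $\boldsymbol Y_a,\boldsymbol Y'_a$, add the clause $o_a\wedge o'_a\to z^1$. Repeat this with the complement of $\boldsymbol T$ and the wire $z^0$.

The gadget has $O(\ell L)=O(\ell^{3/2}2^{\ell/2})$ nodes. Only the links between its lookup boxes and their ports depend on $\boldsymbol T$.

Call a wire *true* if it can be derived from the sources by the rules in Lemma 4(a). By induction along the circuit, $x^a$ is true exactly when gate $x$ has value $a$. Moreover, each lookup has exactly one true row port $p_i$ and one true column port $q_j$, and its output port is true exactly when $Y_{ij}\ne0$. All true wires are on.

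Let $\mathcal S$ consist of the true wires and all ports of the lookups whose output port is true. The added wires are row and column ports, which are premises of no clause and belong to only one lookup each. Hence $\mathcal S$ is closed.

Let $z$ be the output gate, and designate the nodes $(1,1)$ and $(-1,1)$ of the wire $z^1$. If the circuit evaluates to 1, then $z^1$ is on and these nodes have different stable colors. Otherwise $z^1\notin\mathcal S$, and they have the same stable color by Lemma 4(b). □

## E A Hard Family of Graphs

### E.1 Layered Pointer Chasing

We use a layered version of pointer chasing (see Nisan & Wigderson, 1993). Let $N=2^\ell$. For $1\le i\le k$ and $v\in[N]$, the *cell* $(i,v)$ holds a pointer $\pi_i(v)\in[N]$ and a bit $\theta_i(v)$. Put $v_0=0$ and $v_i=\pi_i(v_{i-1})$. The cells $(i,v_{i-1})$ form the *path*. Define
$$\mathrm{PC}_{k,N}=\bigoplus_{i=1}^k\theta_i(v_{i-1}),$$
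a function of $\nu=kN(\ell+1)$ bits.

**Lemma 5.** *Let the $\pi_i$ be uniform permutations and the $\theta_i(v)$ uniform bits, all independent. A randomized parallel decision tree with depth at most $k/20$ and at most $kN/80$ queries computes $\mathrm{PC}_{k,N}$ with probability at most $0.55$.*

*Proof.* By averaging, we may assume that the tree is deterministic. We give it additional information in two ways. First, a query reveals a whole cell. Second, if the requests of a round would leave more than half of a layer revealed, the whole layer is requested in that round. At most $kN/40$ cells are then revealed in total. At the start of each round, every layer is either fully revealed or at most half revealed.

The *frontier* is the first unrevealed cell of the path. It is determined by the revealed cells. The *progress* is the number of path cells before the frontier, or $k$ if there is no frontier. Progress changes only in rounds that request the current frontier, and we call these rounds *trials*.

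In a trial with frontier $(i,v)$, first answer the requests outside layer $i$, then the frontier, and then the rest of layer $i$. Just before the frontier is answered, $\pi_i(v)$ is uniform on the set $Z$ of values not yet revealed as pointers in layer $i$. We have $|Z|\ge N/2$.

For $u\in Z$, let $\Gamma(u)$ be the maximal sequence of currently revealed cells obtained by following pointers from $(i+1,u)$. It is empty if that cell is unrevealed or $i=k$. The trial increases progress by $1+|\Gamma(\pi_i(v))|$. The conditional expectation of this increase is at most
$$1+\frac2N\sum_{u\in Z}|\Gamma(u)|.$$

We claim that all these sequences, over all trials, are disjoint. Within one trial, this follows from injectivity. Now suppose that $\Gamma(u)$ meets a sequence $\Gamma'(u')$ from a later trial, whose layer is $i'>i$. Tracing back from a common cell, injectivity shows that $\Gamma(u)$ contains $(i'+1,u')$ and its predecessor in layer $i'$. That predecessor was revealed before the later trial and has pointer $u'$. This contradicts the choice of $u'$.

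The expected final progress is therefore at most
$$\frac k{20}+\frac2N\cdot\frac{kN}{40}=\frac k{10}.$$
By Markov's inequality, the whole path is revealed with probability at most $1/10$. Otherwise the bit at the frontier is unrevealed, and the answer is uniform given everything the tree has seen. The success probability is at most $\frac1{10}+\frac9{10}\cdot\frac12=0.55$. □

### E.2 The Reduction

**Lemma 6.** *There are positive constants $c_1,c_2,N_0$ such that the following holds for all sufficiently large $n$. Let $k\ge20$, let $N\ge N_0$ be a power of two, put $s=c_1\sqrt N\log^{7/2}n$, and assume $ks\le n$. Then there is a family of connected uncolored $n$-node graphs $G(x,y)$, with a fixed partition $V=V_A\cup V_B$ and fixed nodes $u,v\in V_A$, such that:*

1. *Edges inside $V_A$ depend only on $x$, and edges inside $V_B$ only on $y$. The edges between the two parts are fixed, and there are $O(k\log^2n)$ of them.*
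2. *We have $|V_B|\le ks$, and all degrees are at most $s$.*
3. *Suppose that Alice holds $x$ and Bob holds $y$. Every public-coin protocol with at most $k/20$ rounds that decides, with error at most $1/3$, whether $u,v$ have the same stable color uses at least $c_2kN\log n$ bits.*

*The statement also holds with the degree bound replaced by diameter at most five.*

*Proof.* The assumption gives $kN\le n^2$, so $\ell\le2\log n$ and $\nu\le n^3$. Set $b=\lceil3c_0\log n\rceil$, and consider the function $\mathrm{PC}_{k,N}(\mathrm{IP}_b^\nu(x,y))$.

**Communication.** Take a protocol for this function with at most $k/20$ rounds, error at most $1/3$, and $C$ bits, whose transcript includes the answer. We may assume $C\le2b\nu$, since otherwise the desired bound holds. Lemma 1 gives a tree that computes $\mathrm{PC}_{k,N}$ on every input with probability at least $2/3-2^{-\Omega(b)}>0.55$. By Lemma 5, its query complexity $O(C/b+1)$ exceeds $kN/80$. For large enough $N_0$, this gives $C\ge c_2kN\log n$.

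**Circuit.** We compute the function in $k$ stages. Stage $i$ receives the address $v_{i-1}$ and the parity accumulated so far.

Alice's input has $(\ell+1)b$ bits for each cell. Her bits for cell $(i,v_{i-1})$ are therefore the outputs of $(\ell+1)b$ table gates applied to the address, with truth tables that depend only on $x$. Bob has corresponding table gates for $y$. Then $O(\ell b)$ AND and XOR gates compute the inner products, which give $v_i$, and update the parity.

Apply the construction of Theorem 3. In each stage, let Bob's gates read a private copy of the $2\ell$ address wires, made with clauses $p\to p'$. This does not affect the proof of that theorem. A stage has
$$O\left(\ell b\cdot\ell^{3/2}\sqrt N\right)=O\left(\sqrt N\log^{7/2}n\right)$$
nodes, and edges join only equal or consecutive stages. Every wire occurs in a clause, so no node is isolated.

Give Bob his table gadgets and his address copies, including their clauses. Give Alice all other blocks. The only crossing links carry the address to Bob or his outputs to Alice. They are fixed and contain $O(\ell b)=O(\log^2n)$ edges per stage.

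**Removing the colors.** Add a path, called the *spine*, with one node for each color class, and join that node to the whole class. Place all of Alice's classes before Bob's. Attach one leaf to every spine node, except that the first receives two or three. Spine nodes and their leaves belong to the owner of the class, so only one new edge crosses the cut.

For large enough $c_1$, there are now at most $ks-2$ nodes, and all degrees are at most $s$. To reach exactly $n$ nodes, start the spine with further nodes for empty classes, owned by Alice. The choice between two and three leaves at its first node fixes the parity.

The leaves are exactly the nodes of degree one. The WL test therefore identifies the leaves, the spine, and the first spine node. It then identifies each later spine node in turn, and hence each original color class. So the new stable partition restricts to an equitable refinement of the original coloring.

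Conversely, take the original stable partition and add every new node as a singleton. The result is equitable in the new graph. The two stable partitions therefore agree on the original nodes. By Theorem 3, comparing the colors of $u$ and $v$ computes $\mathrm{PC}_{k,N}(\mathrm{IP}_b^\nu(x,y))$, which proves item 3.

**Diameter five.** For the variant, reserve two of the $n$ nodes as adjacent hubs, one for each player. Join each hub to all spine nodes of its owner. Every node is within distance two of its hub, and the cut gains one edge. The argument about stable partitions is unchanged. □

## F Proofs of Theorems 4, 5 and 6

In each proof, $c_3$ is a sufficiently large constant.

*Proof of Theorem 4.* Set $k=60d$. Let $N$ be the least power of two with $\sqrt N\ge c_3\,dw\log^{7/2}n$, so that $s=\Theta(dw\log^7n)$. Suppose that $ks\le n$ and $s\le\Delta$. Then the algorithm must succeed on the family of Lemma 6.

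Alice simulates $V_A$ and the virtual node, and Bob simulates $V_B$. The cut has at most $ks+O(k\log^2n)=O(ks)$ edges. The players exchange two messages per round, and Alice announces the answer. This protocol has $2d+1\le k/20$ rounds. The number of bits it uses is
$$O(d\cdot ks\cdot w\log n)=O\left(k\sqrt N\cdot dw\log^{7/2}n\cdot\log n\right)=O\left(\frac{kN\log n}{c_3}\right),$$
with implied constants independent of $c_3$. This contradicts Lemma 6.

Hence $ks>n$ or $s>\Delta$. That is, $d^2w=\Omega(n/\log^7n)$ or $dw=\Omega(\Delta/\log^7n)$. □

*Proof of Theorem 5.* Set $k=60d$, and let $N$ be the least power of two with $N\ge c_3\,dw\log^2n$. If $ks\le n$, run the same simulation on the diameter-five family. The cut now has $O(k\log^2n)$ edges, so the protocol uses $O(dkw\log^3n)=O(kN\log n/c_3)$ bits. This contradicts Lemma 6. Therefore
$$n<ks=O\left(d^{3/2}w^{1/2}\log^{9/2}n\right),$$
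which rearranges to the claim. □

*Proof of Theorem 6.* For item 1, the algorithm of Appendix C with $\sigma=\lceil\sqrt n\rceil$ uses $O(\sqrt n\log n)$ products. Conversely, a virtual node can run a $q$-query algorithm in $O(q+1)$ rounds at width one. Theorem 4 with $\Delta=n-1$ then gives the lower bound.

For item 2, set $k=60p$, and let $N$ be the least power of two with $N\ge c_3S/\log n$. Suppose that $ks\le n$. In each pass, Alice streams her edges and the cut edges of $G(x,y)$, and Bob streams his edges. Passing the memory back and forth gives a protocol with $2p$ rounds and at most $2pS<c_2kN\log n$ bits. This contradicts Lemma 6. Hence $n<ks=O(p\sqrt S\log^3n)$, as required. □
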